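# HOW MUCH EVIDENCE DOES LENGTH GENERALIZATION COST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown $n$-state automaton is observed on binary strings of length at most $L$ and must then be predicted on uniformly random strings of every length up to $T$. We show that the minimax number of examples is

$$(T/L)^{(1+o(1))\,n/\log_2(T/n)},$$

up to a polynomial factor in $n$, whenever $L/n\to\infty$, $T/L\to\infty$ and $\log T=o(n)$. The same law holds for adaptive membership queries and for passive examples labeled with the machine's state. For passive examples with one-bit labels, we determine the exponent within a factor $O(\log\log(L/n))$, and the guarantee covers every consistent automaton. Polynomially many examples can certify all lengths at once, but only from an exponential training length, which we place between $2^n$ and $4^n$ up to polynomial factors. The proofs bound the expected length of a random string conditioned on exposing an error. Although two machines have $n^2$ joint states, only about $n/\log(L/n)$ long waits can contribute to that length.

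## 1 INTRODUCTION

Consider a machine that waits for several secret patterns in turn and changes its output when the last one arrives. Suppose a random string needs about $T$ symbols to supply them all. Shortening the string to length $L$ then reduces its chance of success by a factor of about $T/L$ per pattern. Each pattern takes about $\log(T/n)$ states to recognize, so $n$ states pay for about $n/\log(T/n)$ patterns.

Anonymous (2026) analyze a family with one such trigger. They show that the evidence a learner needs depends on the deployment horizons, and they express deployment error through a pair-state process. Their work leaves the general quantitative question open. If the target is an arbitrary finite-state computation, how many examples of length at most $L$ support deployment up to length $T$?

An arbitrary machine can do much more than wait for triggers. It can count or track a group element, and it can repeatedly lose and regain synchrony with a competing machine. We prove that none of this is much more expensive than the chain of triggers. The cost is governed by one quantity:

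$$\boxed{\ \log_2(\text{examples})\ \approx\ \Lambda=n\,\frac{\log(T/L)}{\log(T/n)}.\ }$$

For example, training at length $n^2$ for deployment at length $n^3$ takes $2^{n/2+o(n)}$ membership queries.

Our contributions are:

- **An extrapolation law.** The cost is $2^{(1+o(1))\Lambda}$, up to polynomial factors, both for queries and for state supervision. For passive one-bit labels the exponent is within a doubly logarithmic factor of $\Lambda$.
- **A short-to-long certificate.** For any two $n$-state machines, we bound the disagreement at long horizons by a multiple of the disagreement at short ones. No mixing, ordering or separation assumption is needed.
- **The length needed for unbounded deployment.** An exponential training length is necessary and sufficient for polynomially many examples to certify every horizon.

## 2 RELATED WORK

Inequivalent $n$-state machines differ on a word of length at most $2n-2$ (Moore, 1956). Chen et al. (2025) give the corresponding length-generalization guarantee, and Yang et al. (2026) study its analogue for Transformers. For automata this route uses about $4^n$ examples whatever $L$ and $T$ are. Complete conformance tests are also exponential in the number of undiscovered states (Vasilevskii, 1973; Chow, 1978). The closest joint bound on sample size and training length is due to Henry et al. (2026), for fixed-precision Transformers. Their argument uses partially ordered automata, with an extension to fixed windows. Such automata absorb in time linear in their height, so the deployment horizon drops out of the bound. General cycles are what produce the dependence on $T$ studied here. Altabaa et al. (2025) express transfer under chain-of-thought supervision through an information measure, Kalavasis et al. (2024) prove transfer inequalities for polynomials, and Rajaraman et al. (2026) learn semiautomata from adaptive state queries of unrestricted length.

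Several of our tools have earlier sources. The supremum over horizons, the target-independent sampler and the pair-state formulation follow Anonymous (2026), and our lower bound chains triggers like theirs and Moore's combination locks. Lemma 3.4 adapts the integer-determinant argument of Lück (1994). Lemma A.2 is a Markov-chain counterpart of the pointwise inequalities of Borwein & Erdélyi (2000). Counting scales by ball growth is familiar from metric embeddings (Krauthgamer et al., 2005). Our query learner uses the signatures of Angluin (1987) and the binary search of Rivest & Schapire (1993).

## 3 THEORY: THE COST OF A DEPLOYMENT HORIZON

Let $n\ge2$. Let $\mathcal A_n$ be the set of deterministic Moore machines with states $\{1,\dots,n\}$, start state $1$, binary inputs and binary outputs. Smaller machines are included by padding. We write $f(x)$ for the output after reading $x$, and $\log$ for the base-two logarithm. Define

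$$d_\ell(f,g)=\Pr_{x\sim\{0,1\}^\ell}[f(x)\ne g(x)],\qquad d_{\le T}=\sup_{\ell\le T}d_\ell,\qquad W_L=\sum_{\ell=0}^{L}\frac{d_\ell}{\ell+1}.$$

The *harmonic sampler* draws a length $\ell\le L$ with probability proportional to $1/(\ell+1)$ and then a uniform word of that length. Its disagreement probability is $W_L/H$, where $H=\sum_{\ell=0}^L1/(\ell+1)$.

We compare three ways to acquire evidence about a target $f\in\mathcal A_n$. Each uses only words of length at most $L$.

- **Passive.** Words are independent draws from a distribution chosen without knowledge of the target. The label is $f(x)$.
- **State-supervised.** Words are drawn in the same way. The label also contains the state reached.
- **Query.** The learner chooses words adaptively. The label is $f(x)$.

Fix $0<\epsilon,\delta\le1/4$. A learner, possibly randomized, succeeds if for every target it returns a function $h$ with $d_{\le T}(f,h)\le\epsilon$ with probability at least $1-\delta$. Let $m^{\rm pass}$, $m^{\rm state}$ and $m^{\rm query}$ be the least numbers of labels that allow success. The last two are at most $m^{\rm pass}$. Throughout, $\Pi$ denotes a factor $n^{O(1)}\epsilon^{-1}\log(1/\delta)$, and all implied constants are absolute.

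### 3.1 Acquisition: the extrapolation law

**How many short examples buy a given horizon?** Put

$$r=\log\frac Ln,\qquad a=\log\frac TL,\qquad s=r+a,\qquad \Lambda=\frac{na}{s},\qquad \eta=\frac1a+\frac{\log r}{r}+\frac sn.$$

**Theorem 3.1 (Extrapolation law).** *There is an absolute constant $C_0$ such that the following hold whenever $L\ge C_0n$ and $C_0L\le T\le2^{n/C_0}$.*

*(a) All three costs are at least $2^{(1-O(\eta))\Lambda}\ge2^{\Lambda/2}$.*

*(b) Both $m^{\rm state}$ and $m^{\rm query}$ are at most $\Pi\cdot2^{(1+O(\eta))\Lambda}$.*

*(c) The passive cost is at most $\Pi\cdot\min\{2^{O(\Lambda\log r)},4^n\}$. With that many harmonic examples, with probability at least $1-\delta$, every consistent $h\in\mathcal A_n$ has $d_{\le T}(f,h)\le\epsilon$.*

The lower bound persists if accuracy is required only at length $T$, and if passive examples reveal their entire state sequence. Appendix C proves the theorem. Substituting into it gives two consequences.

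**Corollary 3.2 (Polynomial lengths and polynomial budgets).** *Fix $\epsilon$ and $\delta$, and let $m$ be $m^{\rm state}$ or $m^{\rm query}$. If $L=\lceil n^\alpha\rceil$ and $T=\lceil n^\beta\rceil$ for constants $1<\alpha<\beta$, then*

$$\log m=\Big(\frac{\beta-\alpha}{\beta-1}+o(1)\Big)n.$$

*If $T/L$ is constant, then in the range of Theorem 3.1, $m$ is polynomial in $n$ exactly when $\log L=\Omega(n/\log n)$.*

### 3.2 Composition: from short errors to long errors

**How fast can disagreement grow with length?** The passive upper bound comes from an inequality that involves no learner.

**Theorem 3.3 (Short-to-long certificate).** *There is an absolute constant $C$ such that, for $4n\le L\le2^n$, $T\ge L$ and all $f,g\in\mathcal A_n$,*

$$d_{\le T}(f,g)\le11n^2\Big(\frac{2T}{L}\Big)^{Cn(\log r)/r}\,W_L(f,g).$$

To prove it, we give the input a geometric length with mean $\tau>0$. For a stochastic matrix $P$, set

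$$\lambda=\frac{\tau}{1+\tau},\qquad R_\tau=(1-\lambda)\sum_{\ell\ge0}\lambda^\ell P^\ell=\big(I+\tau(I-P)\big)^{-1}.$$

We write $R_\tau$ for the pair chain of $f$ and $g$ on a common uniform input, and $R^f_\tau$ for the chain of $f$ alone. Let $\xi$ be the indicator of a set of erroneous pairs. At the initial pair $z_0$, provided an error is possible,

$$\frac{(R_\tau^2\xi)(z_0)}{(R_\tau\xi)(z_0)}=\frac{\mathbb E[\,|x|+1\mid x\text{ ends in an error}\,]}{\mathbb E[\,|x|+1\,]}=1+\frac{d\ln (R_\tau\xi)(z_0)}{d\ln\tau}.$$

Error can therefore grow quickly with length only if random counterexamples are unusually long.

**How many long waits can one machine afford?** If the chain of $f$ has $c$ recurrent classes, define

$$\mu_\tau(q)=R^f_\tau(q,q),\qquad k_f(\tau)=\sum_q\mu_\tau(q)-c.$$

Informally, $k_f(\tau)$ counts the regions that hold the chain for time $\tau$ but not forever. For a set $X$ of states, $\mu_\tau(X)$ is the sum of their weights.

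**Lemma 3.4 (Waiting budget).** *The function $k_f$ is nonnegative and nonincreasing, and for every $\tau_0>0$,*

$$\int_{\tau_0}^\infty k_f(\tau)\,\frac{d\tau}\tau\le n\ln(2+2/\tau_0).$$

*In particular, $k_f(\tau)\le2n/\log\tau$ for $\tau>1$. If $X_0$ is the set of transient states and $X$ is a recurrent class, then $\mu_\tau(X_0)+\mu_\tau(X)\le k_f(\tau)+1$.*

**Why does the pair process not square the budget?** Applying Lemma 3.4 to the product machine gives an exponent of order $n^2/r$, which is no better than the $4^n$ bound. We must instead charge the waits of the pair to the individual machines.

Call a set $G$ of state pairs an *alignment* of $f$ with $g$ if the outputs agree on every pair in $G$ and each state of $f$ lies in at most one such pair.

**Proposition 3.5 (Length of a random counterexample).** *The following inequalities hold at every pair of states.*

*(a) If $\xi$ indicates the complement of an alignment, then $R_\tau^2\xi\le(k_f(\tau)+2)\,R_\tau\xi$.*

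*(b) If $\xi$ indicates output disagreement and $k_f(\tau)+k_g(\tau)+2\le K\le2n$, then*

$$R_\tau^2\xi\le48K\log(8n/K)\,R_\tau\xi.$$

Part (b) uses the fact that $R_\tau\xi$ extends to a pseudometric on the $2n$ individual states. Pairs at one dyadic distance contribute a bounded number of waits, however many pairs there are. A weighted covering argument then limits the number of distances at which the pair can wait. Part (a) avoids this argument and keeps the sharp constant.

**Theorem 3.6 (Aligned certificate).** *Let $G$ be an alignment of $f$ with $g$, and let $p_G(\ell)$ be the probability that a uniform word of length $\ell$ ends outside $G$. If $16\le r\le n$ and $T>L$, then*

$$d_{\le T}(f,g)\le11n^2\,e^{16n/r}\,(T/L)^2\,(2+32/r)^\Lambda\sum_{\ell=0}^L\frac{p_G(\ell)}{\ell+1}.$$

State labels supply an alignment directly, and a query learner can construct one. This is why the two processes obey the same law. Appendices A and B prove the results of this subsection.

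### 3.3 Unbounded deployment

**When does a longer horizon stop costing more?**

**Theorem 3.7 (All horizons).** *For $L\ge2n$ and all $f,g\in\mathcal A_n$,*

$$\sup_{\ell\ge0}d_\ell(f,g)\le n^{O(1)}(1+4^n/L)\,W_L(f,g).$$

*For $T=\infty$, each of the three costs lies between $2^{n-2}/L$ and $\Pi\cdot(1+4^n/L)$.*

The proof, in Appendix D, does not require the pair chain to mix, and it covers periodic machines.

## 4 DISCUSSION

| Evidence | Lower exponent | Upper exponent |
|---|---|---|
| Passive, state labels | $(1-o(1))\Lambda$ | $(1+o(1))\Lambda$ |
| Adaptive, one-bit labels | $(1-o(1))\Lambda$ | $(1+o(1))\Lambda$ |
| Passive, one-bit labels | $(1-o(1))\Lambda$ | $\min\{O(\Lambda\log\log(L/n)),\,2n\}$ |

Table 1: Base-two logarithm of the cost as $\eta\to0$, omitting the factor $\Pi$.

In the prefix-trigger family of Anonymous (2026), queries are exponentially cheaper than passive examples, and one late horizon can be much easier than all horizons up to it. For the full class, in the range of Theorem 3.1, both effects are limited. Adaptivity improves the exponent by at most a doubly logarithmic factor, and point and cumulative deployment satisfy the same bounds. Adaptivity and state labels together do escape the law, since breadth-first search then reads off the machine with $O(n)$ short queries.

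Two gaps remain. We do not know whether the factor $\log\log(L/n)$ is necessary for passive one-bit labels. We also do not locate the all-horizon threshold between $2^n$ and $4^n$.

The results concern worst-case targets, noiseless labels and uniform binary deployment inputs. We have not optimized the constants. The passive upper bounds count examples and do not provide an efficient search for a consistent machine. They apply to a neural model only through a bound on the number of states it implements.

## 5 CONCLUSION

For finite-state computations, the price of extending training length $L$ to deployment length $T$ is set by $n\log(T/L)/\log(T/n)$. A machine must spend states on each rare event that it waits for, and each such wait hides errors from short examples by a factor of about $T/L$. A chain of secret triggers exhausts this budget, and no other machine exceeds it by much.

## A TRANSFER BETWEEN HORIZONS

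In this appendix, $Z_t$ is a Markov chain on $M$ states with matrix $P$ and initial state $z_0$, and $\xi\ge0$ is a function on its states. Write

$$R=R_\tau,\qquad D=R\xi,\qquad p(\ell)=(P^\ell\xi)(z_0),\qquad W=\sum_{\ell=0}^L\frac{p(\ell)}{\ell+1}.$$

The first lemma is the classical domination principle.

**Lemma A.1 (Domination).** *Let $u\ge0$ be supported on $A$, and let $\gamma\ge0$. If $Ru\le\gamma D$ on $A$, then $Ru\le\gamma D$ everywhere. In particular, $R(\mathbf 1_{\{z\}}D)\le R(z,z)D$ for each state $z$.*

*Proof.* Let $\sigma\ge0$ be the hitting time of $A$, with $\lambda^\infty=0$. The strong Markov property gives

$$Ru(z)=\mathbb E_z[\lambda^\sigma Ru(Z_\sigma)],\qquad D(z)\ge\mathbb E_z[\lambda^\sigma D(Z_\sigma)].\tag{1}$$

Apply the hypothesis at $Z_\sigma$. □

**Lemma A.2 (Smoothing).** *For integers $1\le w\le\ell+1$,*

$$p(\ell)\le\frac Mw\sum_{|j-\ell|<w}p(j).$$

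*In particular, $p(\ell)\le2MW$ for $\ell\le L/2$.*

*Proof.* For $0\le t<w$, put $\alpha_t(z)=P^t(z_0,z)$ and $\beta_t(z)=(P^{\ell-t}\xi)(z)$. Then $\sum_z\alpha_t(z)\beta_{t'}(z)=p(\ell+t-t')$. Taking $t'=t$ gives $\sqrt{p(\ell)}\le\sum_z\sqrt{\alpha_t(z)\beta_t(z)}$. Average over $t$, and write bars for averages. Two applications of Cauchy–Schwarz give

$$p(\ell)\le\Big(\sum_z\sqrt{\bar\alpha(z)\bar\beta(z)}\Big)^2\le M\sum_z\bar\alpha(z)\bar\beta(z)=\frac M{w^2}\sum_{t,t'}p(\ell+t-t').$$

Each value of $t-t'$ occurs at most $w$ times. For the last claim, take $w=\ell+1$ and note that $j+1\le2w$ throughout the sum. □

**Lemma A.3 (Transfer).**

*(a) If $\tau\ge1$, $R^2\xi\le\kappa R\xi$ and $4\kappa\tau\le L$, then $D(z_0)\le2W$.*

*(b) Let $0<B\le L\le T$. Suppose $R_\tau^2\xi\le\kappa(\tau)R_\tau\xi$ for $L/B\le\tau\le T/B$, where $\kappa\ge1$ is continuous and $4\kappa(L/B)\le B$. Then*

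$$\max_{\ell\le T}p(\ell)\le11M\,e^{B+\mathcal I}\,W,\qquad \mathcal I=\int_{L/B}^{T/B}\kappa(\tau)\,\frac{d\tau}\tau.$$

*Proof.* Let $\omega_j=(1-\lambda)\lambda^j$ and $F(\tau)=D(z_0)=\sum_j\omega_jp(j)$.

(a) Expanding $R^2$ gives

$$\sum_j(j+1)\omega_jp(j)=(1+\tau)(R^2\xi)(z_0)\le2\tau\kappa F(\tau)\le\tfrac12LF(\tau).$$

Thus the terms with $j>L$ contribute at most half of $F(\tau)$. The weights $\omega_j$ decrease and sum to one, so $\omega_j\le1/(j+1)$. The terms with $j\le L$ therefore contribute at most $W$.

(b) Differentiating the inverse gives $\tau\frac{d}{d\tau}R_\tau=R_\tau^2-R_\tau$, so $\tau F'(\tau)\le\kappa(\tau)F(\tau)$. With part (a) at $\tau=L/B$, this gives $F(\tau)\le2e^{\mathcal I}W$ on $[L/B,T/B]$.

Lemma A.2 handles $\ell\le L/2$. For $L/2<\ell\le T$, put $\tau=\max(\ell,L)/B$ and $w=\lceil\tau\rceil$. Since $4\le B\le L$, we have $1\le\tau\le w\le\ell$. If $|j-\ell|<w$, then $j\le(B+1)\tau$, and hence $\omega_j\ge e^{-B-1}/(2\tau)$. Lemma A.2 now gives

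$$p(\ell)\le2Me^{B+1}F(\tau)\le4eM\,e^{B+\mathcal I}W.\qquad\square$$

## B COMPOSITION

### B.1 The waiting budget

*Proof of Lemma 3.4.* Let $P$ be the transition matrix of $f$. Let $\rho$ be the first return time to $q$, possibly infinite. The renewal identity gives $1/\mu_\tau(q)=\mathbb E_q\sum_{0\le t<\rho}\lambda^t$. So $\mu_\tau(q)$ lies in $(0,1]$ and is nonincreasing in $\tau$. Stopping at the first visit to $q$ gives

$$R^f_\tau(q',q)\le\mu_\tau(q).\tag{2}$$

Fix $q'$ in a recurrent class $X$ and sum (2) over $q\in X$. This shows $\mu_\tau(X)\ge1$. Nonnegativity of $k_f$ and the last claim of the lemma follow.

Now expand in principal minors:

$$\chi(\tau)=\det(I+\tau(I-P))=\sum_U\tau^{|U|}\det(I-P_U).$$

If $U$ contains a recurrent class, its minor is zero. Otherwise the chain can leave $U$ from every state, so $P_U$ has spectral radius below one and

$$\det(I-P_U)=\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}P_U^j}{j}\Big)\in(0,1].$$

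Since $2P$ has integer entries, this minor is at least $2^{-|U|}$.

The maximal sets with nonzero minor omit exactly one state from each recurrent class. If there are $\nu$ such sets, then

$$\nu(\tau/2)^{n-c}\le\chi(\tau)\le\nu(1+\tau)^{n-c}.$$

Jacobi's formula gives $\tau\chi'/\chi=n-\operatorname{tr}R^f_\tau=n-c-k_f(\tau)$. For any $\tau_1>\tau_0$, therefore,

$$\int_{\tau_0}^{\tau_1}k_f(\tau)\frac{d\tau}\tau=\ln\frac{\chi(\tau_0)/\tau_0^{n-c}}{\chi(\tau_1)/\tau_1^{n-c}}\le n\ln(2+2/\tau_0).$$

Taking $\tau_0=1$ and using monotonicity gives $k_f(\tau)\ln\tau\le n\ln4$. □

### B.2 Counting distance scales

In a pseudometric $D$, say that a pair has *scale* $j\in\mathbb Z$ if its distance lies in $[2^j,2^{j+1})$.

**Lemma B.1 (Weighted covers).** *Let $(X,D)$ be a pseudometric space with at most $N$ points. Give the points weights $0<\mu(x)\le1$ with $\mu(X)\le K\le N$. There are sets $V_j\subseteq X$ such that every pair of scale $j$ has an endpoint in $V_j$, and*

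$$\sum_j\min\{1,\mu(V_j)\}\le6K\log(4N/K).$$

*Proof.* Write $\mathcal N(x,t)$ for the open ball of radius $t$. Consider a pair of scale $j$. The balls of radius $2^{j-2}$ around its endpoints are at distance at least $2^{j-1}$ from each other. Put in $V_j$ an endpoint $x$ whose ball has the smaller weight. Both balls lie in $\mathcal N(x,2^{j+2})$, so

$$\mu(\mathcal N(x,2^{j+2}))\ge2\mu(\mathcal N(x,2^{j-2})).\tag{3}$$

Call $j$ *heavy* if, for some pair of scale $j$, both balls have weight at least one. Otherwise call it *light*.

**Light scales.** If $j$ is light and $x\in V_j$, then $\mu(x)\le\mu(\mathcal N(x,2^{j-2}))<1$. By (3), a fixed $x$ lies in $V_j$ for at most $\log(2/\mu(x))$ light scales in each residue class modulo four. Hence

$$\sum_{j\text{ light}}\mu(V_j)\le4\sum_x\mu(x)\log\frac2{\mu(x)}\le4\mu(X)\log\frac{2N}{\mu(X)}\le4K\log\frac{4N}K.$$

The second step is Jensen's inequality. The third uses that $t\log(4N/t)$ increases on $(0,N]$.

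**Heavy scales.** Process the heavy scales in one residue class modulo three, in decreasing order. After scale $j$, we maintain a family of sets of weight at least one, at mutual distances at least $2^{j-1}$. The first scale supplies its two balls.

Let $i\le j-3$ be the next scale, and let $Y$ be the union of its two balls of weight at least one. The diameter of $Y$ is below $2^{i+1}+2^{i-1}$. If two old sets were each at distance below $2^{i-1}$ from $Y$, their mutual distance would be below $2^{i+2}\le2^{j-1}$. So at most one old set is that close. Delete it if it exists, and add the two new balls.

This preserves the invariant and enlarges the family. Its sets are disjoint, so it never has more than $K$ members. There are thus at most $3K$ heavy scales in all. Since $\log(4N/K)\ge2$, the lemma follows. □

### B.3 The length of a counterexample

*Proof of Proposition 3.5.* Fix $\tau$. Put $D=R\xi$, so that $R^2\xi=RD$. Give each state of either machine its weight $\mu=\mu_\tau$ in that machine. A *block* of a machine is either its whole transient set or one recurrent class.

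**Part (a).** Since $D\le1$, we have $R(\mathbf 1_{G^c}D)\le R\xi=D$.

For a block $X$ of $f$, let $G_X$ consist of the pairs in $G$ with first coordinate in $X$. A pair $z=(q,q')$ satisfies $R(z,z)\le\mu(q)$, and each $q$ occurs at most once in $G$. Summing the singleton bound of Lemma A.1 gives

$$R(\mathbf 1_{G_X}D)\le\mu(X)D.$$

Let $G_{\rm rec}$ be the union of the sets $G_X$ over recurrent classes $X$. From a pair in one of them, the chain cannot reach any other. Thus $R(\mathbf 1_{G_{\rm rec}}D)\le\max_{X\text{ recurrent}}\mu(X)\,D$ on $G_{\rm rec}$, and by Lemma A.1 everywhere. Adding the three contributions and using Lemma 3.4 gives

$$RD\le\Big(1+\mu(X_0)+\max_{X\text{ recurrent}}\mu(X)\Big)D\le(k_f+2)D.$$

**Part (b).** Take any two states in the disjoint union of the machines. Define their distance as the probability that their outputs differ after a common uniform word of geometric length with mean $\tau$. This is a pseudometric, and it equals $D$ on pairs with one state from each machine.

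Fix blocks $X_f$ and $X_g$ of the two machines. Their union has at most $2n$ points and, by Lemma 3.4, weight at most $K$. Let $V_j$ be the covers that Lemma B.1 gives for this union. Let $A_j$ be the set of pairs of scale $j$ in $X_f\times X_g$.

A pair in $A_j$ has a coordinate in $V_j$, and each coordinate follows its own machine's chain. So (2) gives $R(z,A_j)\le\min\{1,\mu(V_j)\}$ for every pair $z$. Since $D$ varies by at most a factor of two on $A_j$,

$$R(\mathbf 1_{A_j}D)\le2\min\{1,\mu(V_j)\}\,D$$

holds on $A_j$, and by Lemma A.1 everywhere. Pairs at distance zero contribute nothing. Summing over $j$ gives

$$R(\mathbf 1_{X_f\times X_g}D)\le12K\log(8n/K)\,D.\tag{4}$$

Finally, divide the pairs into four types, according to whether each coordinate is transient or recurrent. If $z\in X_f\times X_g$, every pair of the same type that is reachable from $z$ also lies in $X_f\times X_g$. So (4), with the indicator of a whole type on the left, holds on that type. Lemma A.1 extends it everywhere. Sum over the four types. □

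### B.4 The certificates

Write $zu$ for the pair reached from a pair $z$ on reading the word $u$. The next lemma is the argument of Hopcroft & Karp (1971), stated for a pseudometric.

**Lemma B.2.** *Let $N=2n$, let $D$ be any pseudometric on the disjoint union of the states of $f$ and $g$, and let $z$ have one state from each machine. Then $\sup_uD(zu)\le N\max_{|u|\le N-2}D(zu)$.*

*Proof.* Let $\sim_i$ be the equivalence relation generated by the pairs $zu$ with $|u|\le i$. The relation $\sim_0$ has $N-1$ classes, so $\sim_i$ equals $\sim_{i+1}$ for some $i\le N-2$. This relation is preserved by both letters and therefore contains every pair $zu$. The two states of any $zu$ are then joined by a path of fewer than $N$ generating pairs. Apply the triangle inequality. □

Taking $D$ to be output disagreement recovers Moore's bound. Inequivalent machines thus satisfy

$$W_L\ge\frac{4^{-n}}{2n}\qquad\text{for }L\ge2n,\tag{5}$$

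and every pair of machines satisfies $\sup_\ell d_\ell\le2n4^nW_L$ for such $L$.

*Proof of Theorem 3.3.* Here $2\le r\le n$. Choose an absolute $r_0\ge3$ such that $1152\log(4r/3)\le r$ for all $r\ge r_0$. If $r<r_0$, the theorem follows from (5) once $C\ge2r_0$.

Otherwise put $K=6n/r$, $\kappa=48K\log(8n/K)$ and $B=4\kappa$. Then $K\le2n$ and $B\le n$. Every $\tau\ge L/B$ is at least $2^r$, so Lemma 3.4 gives $k_f(\tau)+k_g(\tau)+2\le4n/r+2\le K$. Proposition 3.5(b) and Lemma A.3(b) give

$$d_{\le T}\le11n^2e^{4\kappa}(T/L)^\kappa W_L\le11n^2(2T/L)^{6\kappa}W_L.$$

Since $\kappa=O(n(\log r)/r)$, the theorem follows. □

*Proof of Theorem 3.6.* Put $\kappa(\tau)=k_f(\tau)+2$ and $B=16n/r\le n$. Since $L/B\ge2^r$, we have $\kappa(L/B)\le2n/r+2\le B/4$.

The function $k_f$ is nonincreasing. Its average with respect to $d\tau/\tau$ over $[L/B,T/B]$ is therefore at most its average over $[n/B,T/B]$. Lemma 3.4 with $\tau_0=n/B=r/16$ gives

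$$\int_{L/B}^{T/B}k_f(\tau)\frac{d\tau}\tau\le\frac as\,n\ln(2+32/r)=\Lambda\ln(2+32/r).$$

Apply Proposition 3.5(a) and Lemma A.3(b) to $p_G$, and note that $d_\ell\le p_G(\ell)$. □

## C ACQUISITION

This appendix proves Theorem 3.1.

### C.1 The lower bound

**Construction.** Let $J$ and $d$ be positive integers with $Jd+1\le n$. For secrets $w=(w_1,\dots,w_J)\in(\{0,1\}^d)^J$ and a bit $y$, define a machine $F_{w,y}$ with $J$ stages. In stage $i$, it stores the length of the longest suffix of that stage's input which is a prefix of $w_i$. When $w_i$ is complete, the next stage begins. Each stage uses $d$ states. After stage $J$, the machine enters an absorbing final state with output $y$. All other states have output zero.

**Short words rarely finish.** A word reaches the final state only if the secrets occur in it at increasing positions. For a fixed word, these positions determine $w$. So if $w$ is uniform, a fixed word of length at most $L$ finishes with probability at most

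$$\pi=\binom LJ2^{-dJ}.$$

Fix the learner's randomness and, in the passive processes, the sampled words. Until a word finishes, the sequence of words examined does not depend on $(w,y)$. For queries, this is because every answer so far is zero. Hence, with probability at least $1-m\pi$, none of the $m$ words finishes. On that event the transcripts for $y=0$ and $y=1$ coincide, including any state sequences revealed with passive examples.

Suppose that $F_{w,0}$ and $F_{w,1}$ have deployment distance above $1/2$ for every $w$. No hypothesis is then within $\epsilon$ of both. A successful learner must have $2\delta\ge1-m\pi$, so

$$m\ge\frac1{2\pi}.\tag{6}$$

**Long words usually finish.** The expected waiting time for a length-$d$ pattern in fair bits is the sum of $2^j$ over those $1\le j\le d$ for which its first $j$ and last $j$ symbols agree (Li, 1980). It is therefore below $2^{d+1}$. If $J2^d\le T/16$, Markov's inequality gives $d_T(F_{w,0},F_{w,1})\ge7/8$.

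**Parameters.** Take $d=\lfloor s+\log s\rfloor-4$ and $J=\lfloor(n-1)/d\rfloor$. For large $C_0$,

$$s\le d\le2s\le\frac n4,\qquad \frac n{2d}\le\frac nd-1\le J\le\frac nd,\qquad\frac{sT}{32n}\le2^d\le\frac{sT}{16n}.$$

It follows that $T/128\le J2^d\le T/16$. Thus (6) applies, with

$$\pi\le\Big(\frac{eL}{J2^d}\Big)^J\le2^{-J(a-9)},\qquad J(a-9)\ge\Lambda\cdot\frac sd\Big(1-\frac dn\Big)\Big(1-\frac9a\Big).$$

Since $s/d\ge1-(\log s)/s\ge1-(\log r)/r$, the last expression is $(1-O(\eta))\Lambda$. The factor $1/2$ in (6) is absorbed because $\eta\Lambda\ge1$. Increasing $C_0$ makes $\eta$ uniformly small, which gives the bound $2^{\Lambda/2}$. This proves part (a). □

### C.2 The upper bounds

Fix the target $f$. There are $2^{O(n\log n)}$ machines $h\in\mathcal A_n$, and each has at most $(n+1)^n$ alignments $G$ of $f$ with it. Consider all events of the forms "$f(x)\ne h(x)$" and "$x$ ends outside $G$". An event with probability $p(\ell)$ at length $\ell$ has probability $W/H$ under the harmonic sampler, where $W=\sum_{\ell\le L}p(\ell)/(\ell+1)$ and $H=O(n)$.

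We use the union bound of Blumer et al. (1987). For $\Gamma\ge1$, an event with $W>\epsilon/\Gamma$ is missed by $m$ examples with probability at most $\exp(-m\epsilon/(\Gamma H))$. So $m=\Pi\Gamma$ examples ensure, with probability at least $1-\delta$, that

$$\text{every such event missed by the sample has }W\le\epsilon/\Gamma.\tag{7}$$

**Passive learner.** Let $\Gamma$ be the smaller of $2n4^n$ and the factor in Theorem 3.3. By (7), every consistent $h$ has $d_{\le T}(f,h)\le\epsilon$. If $a\le r$, then $\Lambda\ge na/(2r)$, so the factor in Theorem 3.3 is $11n^22^{O(\Lambda\log r)}$. If $a>r$, then $\Lambda\ge n/2$, so $4^n\le2^{4\Lambda}$. This proves part (c).

**State-supervised learner.** Let $\Gamma$ be the factor in Theorem 3.6. The identities $n/r=\Lambda(1/a+1/r)$ and $a=\Lambda s/n$ give

$$\Gamma=11n^2\,2^{(1+O(\eta))\Lambda}.\tag{8}$$

Return any $h\in\mathcal A_n$ that reproduces the observed states and outputs. The target is one such machine. Let $G$ consist of the pairs $(q,q)$ at which the outputs of $f$ and $h$ agree. This is an alignment, and every sampled word ends in it. By (7) and Theorem 3.6, $d_{\le T}(f,h)\le\epsilon$.

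**Query learner.** Use the harmonic sampler and Theorem 3.6 with maximum length $L-n$. This changes $r$ and $a$ by at most one and leaves $s$ unchanged, so (8) still holds. Draw $m=\Pi\Gamma$ words. It suffices to find a machine $h$ and an alignment in which all of them end.

Maintain a set $\mathcal E$ of suffixes, initially containing only the empty word. The *signature* of a word $x$ is $\phi(x)=(f(xv))_{v\in\mathcal E}$. It depends only on the target state $q$ reached by $x$, so we also write it as $\phi(q)$.

Also maintain a partial transition table on signatures, initially empty. Each entry has the form $(\phi(u),b)\mapsto\phi(ub)$ for a stored word $u$ and a letter $b$. Call $x$ *good* if the table, started at the signature of the empty word, can read $x$ and ends at $\phi(x)$. The empty word is good.

While some sampled word is not good, use binary search on its prefixes to find a good prefix $u$ whose next prefix $ub$ is not good. There are two cases.

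1. The entry $(\phi(u),b)$ is undefined. Set it to $\phi(ub)$ and store $u$.
2. The entry is defined, with stored word $u'$. Then $\phi(u')=\phi(u)$ but $\phi(u'b)\ne\phi(ub)$. Choose $v\in\mathcal E$ with $f(u'bv)\ne f(ubv)$, add $bv$ to $\mathcal E$, and erase the table.

Case 2 strictly refines the partition of target states by signature, so it occurs at most $n-1$ times. Hence $|\mathcal E|\le n$, all suffixes have length below $n$, and every query has length at most $L$. Between erasures, case 1 occurs at most $2n$ times. The procedure therefore stops after $O(n^2)$ rounds and $O(n^3(m+\log L))$ queries.

Let the states of $h$ be the initial signature and the signatures in the final table. Complete the table arbitrarily, and let each signature output its empty-suffix coordinate. After padding and renumbering, $h\in\mathcal A_n$. The pairs $(q,\phi(q))$ for which $\phi(q)$ is a state of $h$ form an alignment. Every sampled word is good and so ends in this alignment. Statement (7) holds for all machines and alignments simultaneously, so it covers this adaptively chosen one. Theorem 3.6 completes the proof of part (b). □

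## D UNBOUNDED DEPLOYMENT

*Proof of Theorem 3.7.* We may assume that $f$ and $g$ are inequivalent. Since $W_L$ is nondecreasing in $L$, we may assume $L\le4^n$. If $L<16n^3$, the inequality follows from (5). Otherwise put

$$N=2n,\qquad J=\Big\lfloor\frac L{8n^3}\Big\rfloor\ge\frac L{16n^3},\qquad\tau=JN.$$

Let $Z_t$ be the pair chain, let $\xi$ indicate output disagreement, and let $D=R_\tau\xi$. As in Appendix B.3, $D$ extends to a pseudometric. Summing the singleton bounds of Lemma A.1 gives $R_\tau^2\xi\le n^2R_\tau\xi$. Since $4n^2\tau\le L$, Lemma A.3(a) gives $D(z_0)\le2W_L$.

**A maximal inequality over all time.** Fix $\theta>0$, and let $\sigma$ be the first time at which $D(Z_t)\ge\theta$. By (1) and $\lambda^\tau\ge1/e$,

$$\Pr[\sigma\le\tau]\le2eW_L/\theta.$$

Let $Y$ be the set of pairs from which some pair with $D\ge N\theta$ is reachable. By Lemma B.2, every pair in $Y$ reaches $\{D\ge\theta\}$ within $N$ steps with probability at least $2^{-N}$. The events $U_i=\{\sigma>iN,\ Z_{iN}\in Y\}$ decrease with $i$, because the complement of $Y$ cannot be left. Therefore

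$$\Pr[\sigma\le\tau]\ge\sum_{i=0}^{J-1}\Pr[iN<\sigma\le(i+1)N]\ge J2^{-N}\Pr[U_J].$$

If $D(Z_t)\ge N\theta$ for some $t$, then either $\sigma\le\tau$ or $U_J$ occurs. Writing $v=N\theta$, we obtain for every $v>0$

$$\Pr\big[\sup_tD(Z_t)\ge v\big]\le\frac\Delta v,\qquad\Delta=2eN(1+4^n/J)W_L.$$

By (5), $\Delta\ge4^{-n}$. Since $D\le1$, integrating the tail bound gives

$$\mathbb E\sup_tD(Z_t)\le4^{-n}+\Delta\ln4^n\le3n\Delta.$$

**Individual horizons.** Lemma A.2 handles $\ell\le L/2$. For $\ell>L/2\ge\tau$, note that $\mathbb ED(Z_{\ell-\tau})=\sum_j(1-\lambda)\lambda^jd_{\ell-\tau+j}$. Each weight with $j\le2\tau$ is at least $e^{-2}/(2\tau)$. Lemma A.2 with $w=\tau$ gives

$$d_\ell\le\frac{n^2}\tau\sum_{j=0}^{2\tau}d_{\ell-\tau+j}\le2e^2n^2\,\mathbb ED(Z_{\ell-\tau})\le6e^2n^3\Delta.$$

This is at most $n^{O(1)}(1+4^n/L)W_L$, as claimed.

**Costs.** For the upper bound, apply (7) to the harmonic sampler with maximum length $\min\{L,4^n\}$ and return any consistent machine. For the lower bound, use the construction of Appendix C.1 with one secret of length $n-1$. The secret eventually appears almost surely, so $\sup_\ell d_\ell(F_{w,0},F_{w,1})=1$. Here $\pi=L2^{1-n}$, and (6) gives $m\ge2^{n-2}/L$. □
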